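# A short proof of oracle efficiency and simultaneous confidence bands in partially linear single-index models for sparse longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Jin and Wang (2020) established oracle efficiency and an asymptotically correct simultaneous confidence band for the link function of a partially linear single-index model with longitudinal data. A short proof of both results is given under conditions no stronger than theirs. These include boundedly many observations per subject, errors independent of the covariates, moments of order above $8/3$, a $\sqrt n$-consistent parameter estimator, and a bandwidth with $nh^4\to\infty$ and $nh^5\log n\to0$. The proof rests on two elementary inequalities, both proved here: a Fourier bound for kernel averages and a Lindeberg replacement bound. The only extreme value result quoted is the classical one for a stationary Gaussian process. The rate originally stated for an auxiliary variance estimator can fail under these moment conditions, and it is replaced by a rate that suffices for the band.

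**Keywords and phrases:** Fourier inversion, Lindeberg method, longitudinal data, oracle efficiency, simultaneous confidence band, single-index model.

## 1. Introduction

Partially linear single-index models let some covariates act linearly and the others act through an unknown function of one projection. For $n$ subjects measured repeatedly, the model is

$$Y_{ij}=\mathbf X_{ij}^T\beta+\phi(\mathbf Z_{ij}^T\theta)+\varepsilon_{ij},\qquad 1\le j\le N_i,\ 1\le i\le n.\tag{1.1}$$

The vector $\mathbf\Theta=(\beta^T,\theta^T)^T$ can be estimated at the rate $n^{-1/2}$; see, for instance, Chen et al. (2015). Our concern is a simultaneous confidence band (SCB) for the link function $\phi$.

SCBs based on extreme value limits were developed by Bickel and Rosenblatt (1973) for densities, Johnston (1982) for regression, and Liu and Wu (2010) for time series. Ma et al. (2012) and Cao et al. (2018) treated sparse longitudinal data. More recently, Lou and Wu (2026) gave a unified theory for mean curves of functional and longitudinal data, and Kim and Choi (2026) obtained bands for additive models with independent observations and more than four error moments. For single-index models with independent data, see Li et al. (2014) and Gu and Yang (2015). The latter derived their band from oracle efficiency, which means that estimating the index has a uniformly negligible effect.

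Cai, Jin and Wang (2020), hereafter CJW, extended this approach to model (1.1). They bound the remainder terms one at a time, using Bernstein's inequality, discretization and the Borel–Cantelli lemma, after truncating any unbounded summands. For the Gumbel limit they refer to the proof of Theorem 1 of Cao et al. (2018) and indicate how it should be adapted. We know of no other proof of their results.

In this paper we give a complete proof, including the Gumbel limit, based on two observations.

First, the remainder terms do not need the sharp uniform rate $(nh)^{-1/2}\log^{1/2}n$. Since $nh^4\to\infty$, the crude rate $n^{-1/2}h^{-1}$ already gives oracle efficiency at the full order $n^{-1/2}$. The crude rate follows in a few lines from Fourier inversion. This device is due to Parzen (1962), and was used for regression by Bierens (1983) and for estimated regressors by Andrews (1995).

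Second, the covariance of each subject's contribution is close to a multiple of one stationary covariance. Each subject can therefore be replaced directly by a scaled copy of one stationary Gaussian process. This removes non-normality, within-subject dependence, imbalance and nonstationarity in a single step. The replacement is Lindeberg's method applied to a smoothed maximum, as in Chatterjee (2005). Chernozhukov et al. (2013, 2014, 2015) developed such comparisons for high-dimensional sums, kernel processes and Gaussian vectors with unequal covariances.

Neither tool is new, and the main statements are those of CJW. Our contribution is to show that these two tools suffice, with no truncation, Bernstein inequality or strong approximation.

Section 2 states the results, Section 3 decomposes the estimation error, and Section 4 concludes. The Appendix contains the proofs.

## 2. Asymptotic theory for the SCB

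The subjects are independent but need not be identically distributed. The $N_i\ge1$ are nonrandom and bounded, and $N_T=\sum_iN_i$. Each index $U_{ij}=\mathbf Z_{ij}^T\theta$ takes values in $[a,b]$ and has density $f$. Fix $a<a_0<b_0<b$, and put $K_h(\cdot)=h^{-1}K(\cdot/h)$.

The oracle estimator $\hat\phi(u,\mathbf\Theta)$ is the intercept $c_0$ in the minimizer of

$$\sum_{i,j}\{Y_{ij}-\mathbf X_{ij}^T\beta-c_0-c_1(U_{ij}-u)\}^2K_h(U_{ij}-u).$$

Throughout, $\hat{\mathbf\Theta}=(\hat\beta^T,\hat\theta^T)^T$ is any estimator with $\hat{\mathbf\Theta}-\mathbf\Theta=O_p(n^{-1/2})$. It may depend on the same data in any way. Replacing $\beta$ by $\hat\beta$ and $U_{ij}$ by $\hat U_{ij}=\mathbf Z_{ij}^T\hat\theta$ gives the feasible estimator $\hat\phi(u,\hat{\mathbf\Theta})$.

We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive constants that do not depend on $n,i,j,j'$ or $u$. The assumptions are as follows.

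(A1) *$\phi\in C^{(2)}[a,b]$.*

(A2) *The errors of each subject are independent of its covariates, with $\mathrm E\varepsilon_{ij}=0$ and $\mathrm E\varepsilon_{ij}^2\ge c$. For some $s\in(8/3,4]$, $\mathrm E|\varepsilon_{ij}|^s+\mathrm E|\mathbf X_{ij}|^s\le C$. Also $\mathrm E(|\mathbf X_{ij}|^2\mid U_{ij})\le C$.*

(A3) *$K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$.*

(A4) *$|\mathbf Z_{ij}|\le C$, $f\in C^{(2)}[a,b]$ and $f\ge c$ on $[a,b]$. For $j\ne j'$, the pair $(U_{ij},U_{ij'})$ has a density bounded by $C$.*

(A5) *The bandwidth $h$ is nonrandom, $nh^4\to\infty$ and $nh^5\log n\to0$.*

These follow from Assumptions (A1)–(A5) of CJW, with $s=\min(2+m,2+m_1,4)$ in their notation. As in their variance calculations, bounds on the joint densities are understood to be uniform over subjects. We do not need their smoothness conditions on the conditional means of the covariates, their conditions on the other joint densities, or a Lipschitz second derivative of $K$.

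**All order symbols applied to functions of $u$ are uniform over $u\in[a_0,b_0]$.** Let $m_2=\int y^2K(y)\,dy$ and

$$R_n(u)=\frac1{N_Tf(u)}\sum_{i,j}K_h(U_{ij}-u)\varepsilon_{ij},\qquad C_n(u)=N_Th\operatorname{Var}R_n(u).$$

The theorems and the corollary are numbered as in CJW.

**Theorem 2.1.** *Under (A1)–(A5),*

$$\hat\phi(u,\mathbf\Theta)-\phi(u)=R_n(u)+\tfrac12m_2\phi''(u)h^2+o_p(h^2).$$

To describe the maximal deviation, define

$$\lambda=\frac{\int (K')^2}{\int K^2},\qquad a_h=\Big(2\log\frac{b_0-a_0}{h}\Big)^{1/2},\qquad b_h=a_h+a_h^{-1}\log\frac{\lambda^{1/2}}{2\pi}.$$

These are the constants of CJW, whose $C_K$ equals $\lambda/2$.

**Theorem 2.2.** *Under (A1)–(A5), for every $z\in\mathbb R$,*

$$P\Big[a_h\Big\{\sup_{u\in[a_0,b_0]}\Big(\frac{N_Th}{C_n(u)}\Big)^{1/2}\big|\hat\phi(u,\mathbf\Theta)-\phi(u)\big|-b_h\Big\}\le z\Big]\to e^{-2e^{-z}}.\tag{2.1}$$

The next two theorems give oracle efficiency and its consequence for the feasible estimator.

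**Theorem 2.3.** *Under (A1)–(A5), if $\hat{\mathbf\Theta}$ is $\sqrt n$-consistent, then*

$$\sup_{u\in[a_0,b_0]}\big|\hat\phi(u,\hat{\mathbf\Theta})-\hat\phi(u,\mathbf\Theta)\big|=O_p(n^{-1/2}).$$

**Theorem 2.4.** *Under the conditions of Theorem 2.3, (2.1) also holds with $\hat\phi(u,\hat{\mathbf\Theta})$ in place of $\hat\phi(u,\mathbf\Theta)$.*

It remains to estimate $C_n$. Let $h_f$ be a pilot bandwidth of order $n^{-1/5}$. It may be random, provided that $n^{1/5}h_f$ and its reciprocal are $O_p(1)$. With $\hat\varepsilon_{ij}=Y_{ij}-\mathbf X_{ij}^T\hat\beta-\hat\phi(\hat U_{ij},\hat{\mathbf\Theta})$, the estimators of CJW are

$$\hat f(u)=\frac1{N_T}\sum_{i,j}K_{h_f}(\hat U_{ij}-u),\qquad \hat C_n(u)=\frac{h}{N_T\hat f^2(u)}\sum_i\Big\{\sum_jK_h(\hat U_{ij}-u)\hat\varepsilon_{ij}\Big\}^2.$$

**Theorem 2.5.** *Under the conditions of Theorem 2.3,*

$$\hat C_n(u)-C_n(u)=O_p\big(h+n^{2/s-1}h^{-1}\big)=o_p(\log^{-1}n).$$

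This auxiliary statement is the only one whose conclusion differs from that of CJW, who give the rate $o_p(h_f)$. Theorem 2.5 recovers their rate when $s=4$. Remark A.1 shows that their rate can fail under their moment conditions. The main result needs only $o_p(\log^{-1}n)$ and holds unchanged.

**Corollary 2.1.** *Under the conditions of Theorem 2.3, let $\alpha\in(0,1)$ and $z_\alpha=-\log\{-\frac12\log(1-\alpha)\}$. The probability that*

$$\hat\phi(u,\hat{\mathbf\Theta})\pm(N_Th)^{-1/2}\hat C_n^{1/2}(u)\,(b_h+a_h^{-1}z_\alpha)$$

*contains $\phi(u)$ for all $u\in[a_0,b_0]$ tends to $1-\alpha$.*

## 3. Error decomposition

Put $\delta_n=n^{-1/2}h^{-1}$ and $\rho_n=n^{2/s-1}h^{-1}$. By (A5),

$$\delta_n=o(h),\qquad h=o(n^{-1/5}),\qquad\rho_n=o(n^{2/s-3/4}).\tag{3.1}$$

Since $s>8/3$, all three quantities are bounded by negative powers of $n$.

For an array $V=(V_{ij})$, write

$$\langle V\rangle=\frac1{N_Th}\sum_{i,j}V_{ij},$$

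and omit the subscripts inside the brackets. Let

$$x_{ij}=\frac{U_{ij}-u}h,\quad \hat x_{ij}=\frac{\hat U_{ij}-u}h,\quad \chi_{ij}=I(|x_{ij}|\le2),\quad w_{ij}=1+|\varepsilon_{ij}|+|\mathbf X_{ij}|.$$

With $k(y)=K(y)(1,y)^T$, define

$$\begin{aligned}S&=\langle k(x)(1,x)\rangle,& B&=\langle k(x)\{\varepsilon+\phi(U)-\phi(u)\}\rangle,\\ \hat S&=\langle k(\hat x)(1,\hat x)\rangle,& \hat B&=\langle k(\hat x)\{\varepsilon+\phi(U)-\phi(u)+\mathbf X^T(\beta-\hat\beta)\}\rangle.\end{aligned}$$

Let $e_0=(1,0)^T$. Whenever $S$ and $\hat S$ are invertible, the normal equations give

$$\hat\phi(u,\mathbf\Theta)-\phi(u)=e_0^TS^{-1}B,\qquad\hat\phi(u,\hat{\mathbf\Theta})-\phi(u)=e_0^T\hat S^{-1}\hat B.\tag{3.2}$$

This is the usual local linear decomposition, scaled so that $S$ has a nonsingular limit.

**Proposition 3.1.** *Under (A2), (A4) and (A5), for every compactly supported Lipschitz function $L$,*

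$$\langle L(x)\rangle=f(u)\int L+O_p(h),\qquad|\langle L(x)\varepsilon\rangle|+|\langle L(x)\mathbf Z\varepsilon\rangle|=O_p(\delta_n),\qquad\langle\chi w^2\rangle=O_p(1).$$

Since $\phi(U)-\phi(u)=O(h)$ when $|x|\le2$, it follows under (A1)–(A5) that

$$S=f(u)\operatorname{diag}(1,m_2)+O_p(h),\qquad B=O_p(h).\tag{3.3}$$

**Proposition 3.2.** *Under the conditions of Theorem 2.3, $\hat S-S=O_p(\delta_n)$ and $\hat B-B=O_p(n^{-1/2})$.*

Thus, with probability tending to one, both inverses in (3.2) exist and are bounded uniformly in $u$.

We say that a sequence $M_n$ *has the Gumbel limit* if $P\{a_h(M_n-b_h)\le z\}\to e^{-2e^{-z}}$ for all $z$.

**Proposition 3.3.** *Under (A2)–(A5), $c\le C_n(u)\le C$ on $[a_0,b_0]$ for large $n$, and $\sup_{u\in[a_0,b_0]}\{N_Th/C_n(u)\}^{1/2}|R_n(u)|$ has the Gumbel limit.*

The propositions are proved in Appendix A.2.

## 4. Concluding remarks

The proof shows what each numerical condition does. The condition $nh^4\to\infty$ makes the effect of $\hat\theta$ on the noise term, which is $O_p(\delta_n^2)$, smaller than $n^{-1/2}$. The condition $nh^5\log n\to0$ removes the bias. The threshold $s>8/3$ ensures that $n(nh)^{-s/2}$ decays polynomially whenever $nh\ge n^{3/4}$, which is what both the Gaussian replacement and the variance estimator require.

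Like the theory of CJW, the argument is confined to bounded $N_i$ and an interior interval. It does not cover dense designs or a data-driven choice of $h$.

## Appendix

Below, $\|\cdot\|$ is the largest absolute entry of a vector or matrix, and $\mathrm i=\sqrt{-1}$.

### A.1. Preliminaries

The first lemma is Parzen's device combined with symmetrization.

**Lemma A.1.** *Let $g(y)=\int e^{\mathrm it^Ty}\tilde g(t)\,dt$ on $\mathbb R^d$, with $\tilde g$ integrable. Let $(A_i,V_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, be independent pairs with $\mathrm E|V_i|^r<\infty$, where $1\le r\le2$. Then*

$$\mathrm E\sup_y\Big|\sum_i\big[V_ig(A_i-y)-\mathrm E\{V_ig(A_i-y)\}\big]\Big|\le2\Big(\sum_i\mathrm E|V_i|^r\Big)^{1/r}\int|\tilde g|.$$

**Proof of Lemma A.1.** Put $\eta_i(t)=V_ie^{\mathrm it^TA_i}$. Since $|e^{-\mathrm it^Ty}|=1$, the supremum is at most $\int|\tilde g(t)|\,|\sum_i\{\eta_i(t)-\mathrm E\eta_i(t)\}|\,dt$. For fixed $t$, symmetrization with independent random signs $\sigma_i$ gives

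$$\mathrm E\Big|\sum_i(\eta_i-\mathrm E\eta_i)\Big|\le2\,\mathrm E\Big|\sum_i\sigma_i\eta_i\Big|\le2\,\mathrm E\Big(\sum_iV_i^2\Big)^{1/2}\le2\Big(\sum_i\mathrm E|V_i|^r\Big)^{1/r}.$$

The last step uses $(\sum V_i^2)^{1/2}\le(\sum|V_i|^r)^{1/r}$ and Jensen's inequality. Integrating over $t$ finishes the proof. ∎

The lemma applies to every compactly supported Lipschitz function $L$ on $\mathbb R$. Indeed, $L$ and $L'$ are square integrable, so $(1+|t|)\tilde L(t)$ is square integrable by Plancherel's theorem, and $\tilde L$ is integrable by the Cauchy–Schwarz inequality. The lemma therefore also applies to $L(y)L(y')$ on $\mathbb R^2$.

For $\gamma>0$ and $y\in\mathbb R^d$, define the smoothed maximum $F(y)=\gamma^{-1}\log\sum_{l=1}^d(e^{\gamma y_l}+e^{-\gamma y_l})$. Comparing the sum with its largest term gives

$$\|y\|\le F(y)\le\|y\|+\gamma^{-1}\log(2d).\tag{A.1}$$

The next lemma is a version of the comparison bounds of Chatterjee (2005) and Chernozhukov et al. (2013, 2015).

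**Lemma A.2.** *Let $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\mathbb R^d$ with finite $r$-th moments, where $2\le r\le3$. Let $H=\psi(\mu F+\nu)$, where $0<\mu\le\gamma$, $\nu\in\mathbb R$, and $\psi$ and its first three derivatives are bounded and continuous. Then, with $C_\psi$ depending only on $\psi$,*

$$\Big|\mathrm EH\Big(\sum_i\xi_i\Big)-\mathrm EH\Big(\sum_i\zeta_i\Big)\Big|\le C_\psi\sum_i\Big\{\gamma^2\|\operatorname{Cov}\xi_i-\operatorname{Cov}\zeta_i\|+\gamma^r\,\mathrm E\big(\|\xi_i\|^r+\|\zeta_i\|^r\big)\Big\}.$$

**Proof of Lemma A.2.** For fixed $y$, let $J$ equal $\pm$ the $l$-th unit vector with probability proportional to $e^{\pm\gamma y_l}$. Differentiation gives $\nabla F=\mathrm EJ$ and $\nabla^mF=\gamma^{m-1}\mathrm E(J-\mathrm EJ)^{\otimes m}$ for $m=2,3$. So, for $m=1,2,3$, the absolute entries of $\nabla^mF$ sum to at most $2^m\gamma^{m-1}$. By the chain rule and $\mu\le\gamma$, those of $\nabla^mH$ sum to at most $C_\psi\gamma^m$. Taylor's formula now gives

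$$\big|H(y+v)-H(y)-v^T\nabla H(y)-\tfrac12v^T\nabla^2H(y)v\big|\le C_\psi\min\{(\gamma\|v\|)^2,(\gamma\|v\|)^3\}\le C_\psi(\gamma\|v\|)^r.$$

Let $T_i=\sum_{l<i}\xi_l+\sum_{l>i}\zeta_l$. The difference to be bounded is $\sum_i\mathrm E\{H(T_i+\xi_i)-H(T_i+\zeta_i)\}$. Expand both terms at $T_i$, which is independent of $(\xi_i,\zeta_i)$. The linear terms have mean zero. The means of the quadratic terms differ by at most $C_\psi\gamma^2\|\operatorname{Cov}\xi_i-\operatorname{Cov}\zeta_i\|$. The last display bounds the remainders. ∎

We quote the following classical result from Bickel and Rosenblatt (1973, Theorem A1 and its corollary). See also Leadbetter et al. (1983, Chapters 8 and 11).

**Lemma A.3.** *Let $G$ be a centered stationary Gaussian process with continuous paths. Suppose that its covariance $\Gamma$ has compact support and that $\Gamma(t)=1-\lambda t^2/2+o(t^2)$ as $t\to0$, with $\lambda>0$. Put $\ell_T=(2\log T)^{1/2}$. Then, for every $z$, as $T\to\infty$,*

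$$P\Big[\ell_T\Big\{\sup_{0\le t\le T}|G(t)|-\ell_T\Big\}-\log\frac{\lambda^{1/2}}{2\pi}\le z\Big]\to e^{-2e^{-z}}.$$

Both $a_h$ and $b_h$ are of order $\log^{1/2}n$. By Slutsky's lemma, if $M_n$ has the Gumbel limit, then so does

$$M_n\{1+o_p(\log^{-1}n)\}+o_p(\log^{-1/2}n).\tag{A.2}$$

### A.2. Proofs of propositions and theorems

**Proof of Proposition 3.1.** Let $V_{ij}$ be a function of the data of subject $i$, free of $u$, with $\mathrm E|V_{ij}|^r\le C$ for some $r\in[1,2]$. For each of the boundedly many $j$, apply Lemma A.1 to the subjects with $N_i\ge j$, taking $A_i=U_{ij}/h$ and $y=u/h$. This gives

$$\langle L(x)V\rangle=\mathrm E\langle L(x)V\rangle+O_p(n^{1/r-1}h^{-1}).$$

For $V=1$, take $r=2$. The mean is $\int L(y)f(u+hy)\,dy=f(u)\int L+O(h)$, and $\delta_n=o(h)$.

For $V=\varepsilon$ or a coordinate of $\mathbf Z\varepsilon$, take $r=2$ again. The mean is zero.

For $V=w^2$, take $r=s/2$ and $L(y)=(3-|y|)_+$, so that $\chi\le L(x)$. The mean is $O(1)$ because $\mathrm E(w_{ij}^2\mid U_{ij})\le C$, and the error is $O_p(\rho_n)=o_p(1)$. ∎

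**Proof of Proposition 3.2.** The differences $\hat x_{ij}-x_{ij}=\mathbf Z_{ij}^T(\hat\theta-\theta)/h$ do not depend on $u$, and $D=\max_{i,j}|\hat x_{ij}-x_{ij}|=O_p(\delta_n)$. We may therefore work on the event $D\le1$.

Let $L(y)=K(y)y^l$ with $l\in\{0,1,2\}$. Both $L$ and $L'$ are Lipschitz and vanish outside $[-1,1]$, so

$$|L(\hat x)|\le C\chi,\qquad|L(\hat x)-L(x)|\le CD\chi,\qquad|L(\hat x)-L(x)-L'(x)(\hat x-x)|\le CD^2\chi.\tag{A.3}$$

By Proposition 3.1, $\|\hat S-S\|\le CD\langle\chi\rangle=O_p(\delta_n)$. Next, $\hat B-B$ is the sum of the following three terms, each bounded by (A.3) and Proposition 3.1:

$$\begin{aligned}\langle\{k(\hat x)-k(x)\}\varepsilon\rangle&=\langle k'(x)\mathbf Z^T\varepsilon\rangle\frac{\hat\theta-\theta}h+O(D^2)\langle\chi w\rangle=O_p(\delta_n^2),\\ \langle\{k(\hat x)-k(x)\}\{\phi(U)-\phi(u)\}\rangle&=O(Dh)\langle\chi\rangle=O_p(n^{-1/2}),\\ \langle k(\hat x)\mathbf X^T\rangle(\beta-\hat\beta)&=O(|\hat\beta-\beta|)\langle\chi w\rangle=O_p(n^{-1/2}).\end{aligned}$$

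Finally, $\delta_n^2=o(\delta_nh)=o(n^{-1/2})$ by (3.1). ∎

**Proof of Proposition 3.3.** Let $\kappa=\int K^2$, let $\mathcal W$ be a two-sided Brownian motion, and set

$$G(t)=\kappa^{-1/2}\int K(y-t)\,d\mathcal W(y)=-\kappa^{-1/2}\int K'(y-t)\mathcal W(y)\,dy.$$

By (A3), $G$ has continuously differentiable paths and $\mathrm EG'(t)^2=\lambda$. Its covariance $\Gamma(t)=\kappa^{-1}\int K(y)K(y+t)\,dy$ vanishes for $|t|\ge2$, and

$$2\{1-\Gamma(t)\}=\kappa^{-1}\int\{K(y+t)-K(y)\}^2dy=\lambda t^2+o(t^2).$$

Let $G_1,\dots,G_n$ be independent copies of $G$, independent of the data. Put $v_i=\sum_j\mathrm E\varepsilon_{ij}^2$ and $v=\sum_iv_i$, so that $v_i\le C$ and $cn\le v\le Cn$. Define

$$\xi_i(u)=\frac{\sum_jK(x_{ij})\varepsilon_{ij}}{\{\kappa vhf(u)\}^{1/2}},\qquad\zeta_i(u)=\Big(\frac{v_i}v\Big)^{1/2}G_i(u/h),\qquad\xi=\sum_i\xi_i,\qquad\zeta=\sum_i\zeta_i.$$

The process $\zeta$ has the law of $G(\cdot/h)$. By Lemma A.3 with $T=(b_0-a_0)/h$, $\sup|\zeta|$ has the Gumbel limit. We transfer this limit to $\sup|\xi|$.

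*Covariances.* Let $u,u'\in[a_0,b_0]$ and $t=(u-u')/h$. Since $f$ is Lipschitz and bounded away from zero,

$$\mathrm E\{K(x_{ij})K(x_{ij}+t)\}=h\int K(y)K(y+t)f(u+hy)\,dy=h\kappa\Gamma(t)\{f(u)f(u')\}^{1/2}+O(h^2).$$

Here we used that the integral and $\Gamma(t)$ both vanish unless $|u-u'|\le2h$. For $j\ne j'$, the bound on the joint density gives $\mathrm E\{K(x_{ij})K(x_{ij'}+t)\}=O(h^2)$. As the errors are independent of the covariates, uniformly in $i,u,u'$,

$$\mathrm E\,\xi_i(u)\xi_i(u')=\mathrm E\,\zeta_i(u)\zeta_i(u')+O(h/n).\tag{A.4}$$

*Reduction to a grid.* Take $n$ equally spaced points from $a_0$ to $b_0$, and let a bar denote the vector of values at these points. The derivatives $\xi_i'(u)$ are independent and centered, and $|\xi_i'(u)|\le C(nh)^{-1/2}h^{-1}\sum_j\chi_{ij}|\varepsilon_{ij}|$. Hence $\mathrm E\xi'(u)^2\le Ch^{-2}$. By the Cauchy–Schwarz inequality, the oscillation of $\xi$ between any two adjacent grid points is at most

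$$Cn^{-1/2}\Big\{\int_{a_0}^{b_0}\xi'(u)^2du\Big\}^{1/2}=O_p(\delta_n).$$

The same holds for $\zeta$, since $\mathrm E\zeta'(u)^2=\lambda h^{-2}$. Taking $d=n$ and $\gamma=\log^2n$ in (A.1), we obtain

$$\sup|\xi|=F(\bar\xi)+O_p(\log^{-1}n),\qquad\sup|\zeta|=F(\bar\zeta)+O_p(\log^{-1}n).\tag{A.5}$$

In particular, $F(\bar\zeta)$ has the Gumbel limit by (A.2).

*Replacement.* Let $r=\min(s,3)>8/3$. Since $\|\bar\xi_i\|\le C(nh)^{-1/2}\sum_j|\varepsilon_{ij}|$, we have $\mathrm E\|\bar\xi_i\|^r\le C(nh)^{-r/2}$. The union bound for $n$ normal variables gives $\mathrm E\|\bar\zeta_i\|^r\le C(n^{-1}\log n)^{r/2}\le C(nh)^{-r/2}$. For every $\psi$ as in Lemma A.2, that lemma and (A.4) yield

$$\big|\mathrm E\psi[a_h\{F(\bar\xi)-b_h\}]-\mathrm E\psi[a_h\{F(\bar\zeta)-b_h\}]\big|=O\big\{h\log^4n+n(nh)^{-r/2}\log^{2r}n\big\}.$$

This tends to zero, because $h=o(n^{-1/5})$ and $n(nh)^{-r/2}=o(n^{1-3r/8})$. Such functions $\psi$ determine weak convergence, so $F(\bar\xi)$ has the Gumbel limit. By (A.5) and (A.2), so does $\sup|\xi|$.

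*Standardization.* We have $R_n(u)=[\kappa v/\{N_T^2hf(u)\}]^{1/2}\xi(u)$, and (A.4) gives $\operatorname{Var}\xi(u)=1+O(h)$. Therefore

$$C_n(u)=\frac{\kappa v}{N_Tf(u)}\{1+O(h)\},\qquad\Big(\frac{N_Th}{C_n(u)}\Big)^{1/2}R_n(u)=\xi(u)\{1+O(h)\}.$$

The first identity gives the bounds on $C_n$. The second, with (A.2), gives the Gumbel limit. ∎

**Proof of Theorem 2.1.** Uniformly for $|x|\le1$,

$$\phi(U)-\phi(u)=h\phi'(u)x+\tfrac12h^2\phi''(u)x^2+o(h^2).$$

The vector $\langle k(x)x\rangle$ is the second column of $S$, so the linear term contributes nothing to $e_0^TS^{-1}B$. By (3.2) and (3.3),

$$\hat\phi(u,\mathbf\Theta)-\phi(u)=\Big\{\frac{e_0^T}{f(u)}+O_p(h)\Big\}\Big\{\langle k(x)\varepsilon\rangle+\tfrac12h^2\phi''(u)\langle k(x)x^2\rangle+o_p(h^2)\Big\}.$$

The result follows from $R_n(u)=\langle K(x)\varepsilon\rangle/f(u)$, Proposition 3.1 and $h\delta_n=o(h^2)$. ∎

**Proof of Theorem 2.2.** By Theorem 2.1, the standardized supremum in (2.1) differs from that in Proposition 3.3 by $O_p\{(nh^5)^{1/2}\}=o_p(\log^{-1/2}n)$. Apply (A.2). ∎

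**Proof of Theorem 2.3.** By (3.2), (3.3) and Proposition 3.2,

$$\hat\phi(u,\hat{\mathbf\Theta})-\hat\phi(u,\mathbf\Theta)=e_0^T\hat S^{-1}\{\hat B-B-(\hat S-S)S^{-1}B\}=O_p(n^{-1/2}+\delta_nh),$$

and $\delta_nh=n^{-1/2}$. ∎

**Proof of Theorem 2.4.** By Theorem 2.3, replacing $\mathbf\Theta$ by $\hat{\mathbf\Theta}$ changes the standardized supremum in (2.1) by $O_p(h^{1/2})$. Apply (A.2). ∎

**Proof of Theorem 2.5.** Define

$$Q=\frac1{N_Th}\sum_i\Big\{\sum_jK(x_{ij})\varepsilon_{ij}\Big\}^2,$$

and define $\hat Q$ in the same way from $\hat x_{ij}$ and $\hat\varepsilon_{ij}$. Then $\mathrm EQ=f^2C_n$ and $\hat Q=\hat f^2\hat C_n$. For each pair $(j,j')$, apply Lemma A.1 with $g(y,y')=K(y)K(y')$, $A_i=(U_{ij},U_{ij'})/h$, $V_i=\varepsilon_{ij}\varepsilon_{ij'}$ and $r=s/2$. This gives $Q-\mathrm EQ=O_p(\rho_n)$, and in particular $Q=O_p(1)$.

Next we compare $\hat Q$ with $Q$. Equations (3.2) and (3.3) and Theorem 2.3 hold on any fixed compact subinterval of $(a,b)$. Hence $\hat\phi(\cdot,\hat{\mathbf\Theta})-\phi=O_p(h)$ uniformly on a fixed neighborhood of $[a_0,b_0]$. For large $n$, this neighborhood contains every $\hat U_{ij}$ with $K(\hat x_{ij})\ne0$. For these observations,

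$$\hat\varepsilon-\varepsilon=\mathbf X^T(\beta-\hat\beta)+\{\phi(U)-\phi(\hat U)\}+\{\phi(\hat U)-\hat\phi(\hat U,\hat{\mathbf\Theta})\}=O_p(h)\,w,$$

uniformly in $i,j,u$. With (A.3), this gives $|K(\hat x)\hat\varepsilon-K(x)\varepsilon|\le O_p(h)\chi w$ for all observations. By the triangle inequality in $\mathbb R^n$ and the boundedness of the $N_i$,

$$|\hat Q^{1/2}-Q^{1/2}|\le O_p(h)\langle\chi w^2\rangle^{1/2}=O_p(h).$$

Thus $\hat Q-Q=O_p(h)$.

Finally, let $\Lambda$ be the distribution function of $f$. By Kolmogorov's theorem, the empirical distribution function of $m$ independent draws from $\Lambda$ is uniformly within $O_p(m^{-1/2})$ of $\Lambda$. Applying this for each $j$ shows that the pooled empirical distribution function of the $U_{ij}$ is uniformly within $O_p(n^{-1/2})$ of $\Lambda$. The same holds for the $\hat U_{ij}$, since $\Lambda$ is Lipschitz and $\max|\hat U_{ij}-U_{ij}|=O_p(n^{-1/2})$. Integration by parts and the symmetry of $K$ then give

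$$\hat f-f=O_p(n^{-1/2}h_f^{-1}+h_f^2)=O_p(n^{-3/10})=o_p(h).$$

Combining these bounds,

$$f^2(\hat C_n-C_n)=Q-\mathrm EQ+O_p(h)=O_p(\rho_n+h),\tag{A.6}$$

which is $o_p(\log^{-1}n)$ by (3.1). ∎

**Proof of Corollary 2.1.** By Theorem 2.5 and Proposition 3.3, $\hat C_n/C_n=1+o_p(\log^{-1}n)$. By (A.2), Theorem 2.4 remains true with $\hat C_n$ in place of $C_n$. Take $z=z_\alpha$, for which $e^{-2e^{-z}}=1-\alpha$. ∎

**Remark A.1.** The following example, which is not used above, shows that the rate $o_p(h_f)$ in Theorem 2.5 of CJW can fail. Take $N_i=1$, bounded covariates, $K(0)>0$, and independent Student $t_3$ errors. The moment conditions hold for every $s\in(8/3,3)$, and $P(|\varepsilon_{i1}|>t)$ is of order $t^{-3}$.

Let $Q_0$ be the part of $Q$ from observations with $|\varepsilon_{i1}|\le n^{1/4}$. Then $\mathrm EQ_0=\mathrm EQ+O(n^{-1/4})$. Since $\mathrm E\varepsilon_{i1}^4I(|\varepsilon_{i1}|\le n^{1/4})=O(n^{1/4})$, Lemma A.1 with $r=2$ gives $Q_0-\mathrm EQ_0=O_p\{n^{5/8}/(nh)\}$.

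Each subject satisfies both $U_{i1}\in[a_0,b_0]$ and $\varepsilon_{i1}^2>n^{0.65}$ with probability of order $n^{-0.975}$, so some subject does with probability tending to one. At $u=U_{i1}$ for that subject, $Q-Q_0\ge K^2(0)n^{0.65}/(nh)$. This is of larger order than both errors above, than $h$, and than $n^{-0.15}$. The first equality in (A.6) therefore gives $P(\sup|\hat C_n-C_n|>n^{-0.15})\to1$, whereas $h_f$ is of order $n^{-0.2}$.
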